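# Must a Repair Cascade? Constant-Factor Transitivity Editing by Random-Order Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy answers to questions such as "does $a$ entail $b$?" form a directed graph that is usually not transitive. Transitivity Editing asks for the fewest arc insertions and deletions that make it so. Its undirected counterpart, correlation clustering, has had constant-factor approximations for over twenty years. To our knowledge, none was known for the directed problem. We give a deterministic $(2+\sqrt3)$-approximation, and a $3$-approximation when only deletions are allowed. Both problems are APX-hard, so this determines their approximation class. The same ratios hold when the output must be a partial order. Our randomized variants use a law of Gui and Shen: pruning in a random order conserves errors under pairwise constraints, although it can amplify them under two-premise rules such as transitivity. We replace transitivity by pairwise conflicts between the first and last arcs of a walk. A maximum matching (or conservation) and an entropy inequality on a four-cycle then bound the number of arcs lost. The method also shows that if $k$ ordered pairs meet every violated triple, then $4k$ edits make the graph transitive.

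## 1 INTRODUCTION

Transitivity is used to clean up directed judgments from a classifier, an experiment or a panel of voters. Examples include entailment graphs in language processing (Berant et al., 2011), hierarchies of disease characteristics (Jacob et al., 2008) and consensus relations (Wakabayashi, 1998). Suppose that an oracle says that sparrows are birds and that birds are animals, but denies that sparrows are animals. One of the three answers must change. *Transitivity Editing* asks for a transitive relation that changes as few answers as possible. *Transitivity Deletion* only allows "yes" to be changed to "no".

The difficulty is that one correction can require others. Inserting an arc creates new paths, which need their own shortcuts. Deleting an arc removes the shortcut of other paths. Both problems are NP-hard (Yannakakis, 1978; Weller et al., 2012). For symmetric relations, a random pivot or a region around one vertex contains the cascade and gives a constant ratio. As far as we know, the existence of a constant ratio for directed relations has remained open.

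Our randomized algorithms use the analysis of constraint pruning by Gui and Shen (2026). Their decoder reads answers in a random order and skips those already implied. Under 2-CNF constraints, the facts that an answer would overturn are the same facts that could pre-empt it, so its mean damage is at most one. With $k$ two-premise rules sharing a premise, the mean damage can be of order $\sqrt k$. Directed transitivity contains this pattern: the rules $(a_i,b)\wedge(b,c)\to(a_i,c)$ all share $(b,c)$. We give a 2-CNF theory that can stand in for transitivity, and resolve its conflicts by matching or by pruning.

This plan gives the following results.

- **Pairwise conflicts control the whole closure.** To keep a transitive closure inside a prescribed set, it suffices to exclude certain pairs of arcs (Lemma 1). Random-order pruning discards on average at most two arcs per *chord* of these conflicts (Theorem 4).
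- **Constant ratios for editing and deletion.** Pruning rounds the natural linear program with expected ratio $2+\sqrt5$ for editing and $3$ for deletion. A deterministic version achieves $2+\sqrt3<3.74$ and $3$ (Theorem 7).
- **Violated triples determine the distance to transitivity.** The distance is at most four times the size of any set of pairs meeting all violated triples. Two pruning passes give a constant ratio in cubic time, without linear programming (Theorem 10 and Corollary 11).
- **No approximation scheme.** Ratios below $120/119$ are NP-hard to achieve (Proposition 12). Both problems are therefore APX-complete.

Complete proofs are in Appendix A.

## 2 RELATED WORK

**Making a digraph transitive.** Böcker et al. (2009) give exact algorithms for the editing problem. Weller et al. (2012) prove NP-hardness on restricted digraphs and give kernels and fixed-parameter algorithms. Wakabayashi (1998) studies the hardness of fitting one relation to many. The approximation guarantees we know concern the complementary maximization objective, for which a large directed cut gives factor 4 (Chakraborty et al., 2015; Irmai et al., 2025). A directed cut can discard a constant fraction of the arcs even when the input is already transitive, so it gives no ratio for the number of edits.

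**Clustering and ranking.** Fitting an equivalence relation is correlation clustering (Bansal et al., 2004). Charikar et al. (2005) round the metric linear program with ratio 4, and Ailon et al. (2008) obtain ratio 3 by random pivots. Fitting a total order to a tournament admits an approximation scheme (Kenyon-Mathieu and Schudy, 2007). In both settings, the answers at one vertex split the others into parts that can be treated separately. A general transitive relation has no such decomposition. Veldt (2022) relates correlation clustering to covering its violated triples, and Theorem 10 is a directed analogue of that relation.

**Random orders and entropy.** Gui and Shen (2026) study the small-noise risk of pruning and do not consider approximation algorithms. Lemma 2 is a form of their conservation law that allows arbitrarily many conflicting answers. The symmetry in its proof also underlies the pivot analysis of Ailon et al. (2008). Lemma 3 uses conditionally independent resampling, a device familiar from information inequalities (Zhang and Yeung, 1998). Our contribution is the reduction to conflicts between end arcs and the bound on those conflicts by their chords.

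## 3 SETTING AND CLOSURE LEMMA

**Relations and costs.** Let $V$ have $n$ elements. An *arc* is an ordered pair of distinct elements, and $\Delta=\{(v,v):v\in V\}$ is the set of loops. A *preorder* is a transitive relation containing $\Delta$. Loops are never counted in costs or distances.

An instance gives a rational support $w_p\in[0,1]$ for every arc $p$, and a set $F$ of forbidden arcs. A feasible solution is a preorder $R$ disjoint from $F$. Its cost is
$$
\operatorname{cost}(R)=\sum_{p\notin R}w_p+\sum_{p\in R}(1-w_p),
$$
where both sums range over arcs. The minimum cost is $\mathrm{OPT}$. In the *partial-order version*, $R$ must also be antisymmetric.

For a digraph with arc set $E$, editing is the case $w=\mathbf 1_E$ and $F=\emptyset$. Deletion has the same $w$ and forbids every arc outside $E$. Fitting one preorder to several input relations is the case where $w_p$ is the fraction of inputs containing $p$.

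For an arc set $S$, let $S^{[j]}$ be the set of pairs joined by a directed walk of at most $j$ arcs of $S$. Thus $S^{[0]}=\Delta$. The closure $\operatorname{cl}(S)=\bigcup_jS^{[j]}$ is the smallest preorder containing $S$.

**Conflicts and chords.** A *conflict system* $(S,I,O)$ consists of an arc set $S$ and two sets $I,O\subseteq V^2$ with $S\cap O=\emptyset$. A *frame* is a quadruple $(a,b,c,d)$ of elements, not necessarily distinct, such that
$$
(a,b)\in S,\qquad (b,c)\in I,\qquad (c,d)\in S,\qquad (a,d)\in O. \tag{1}
$$
Its first arc $(a,b)$ and its last arc $(c,d)$ are said to *conflict*. These arcs are distinct, because $(a,d)\notin S$. The *chords* of the frame are $(a,c)$ and $(b,d)$. We write $W$ for the set of all chords of all frames. A subset of $S$ is *conflict-free* if no two of its arcs conflict.

**Lemma 1 (Closure lemma).** *Suppose that $S\cup\Delta\subseteq I$ and $O=V^2\setminus I$. Then every conflict-free $K\subseteq S$ satisfies $\operatorname{cl}(K)\subseteq I$.*

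The proof shortens a walk from both ends at once. In this way, conditions on two arcs at a time control walks of every length.

*Table 1: Approximation ratios. Here $m=|E|$, and ratios for randomized algorithms hold in expectation.*

| Method | Editing | Deletion | Reference |
|---|---|---|---|
| Linear program, random-order pruning | $2+\sqrt5$ | $3$ | Theorem 7 |
| Linear program, deterministic | $2+\sqrt3$ | $3$ | Theorem 7 |
| Two pruning passes, time $O(n(n+m))$ | $27$ | $18$ | Corollary 11 |
| NP-hard below | $120/119$ | $120/119$ | Proposition 12 |

## 4 PAIRWISE CONFLICTS AND RANDOM-ORDER PRUNING

We now bound the number of arcs that must be discarded to remove all conflicts. We first show that a random order spreads the damage over many arcs. We then show that conflicts spread over many arcs must have many chords.

Give each $e\in S$ a Boolean variable $y_e$, and impose the clause $\neg y_e\vee\neg y_f$ whenever $e$ and $f$ conflict. Run the decoder of Gui and Shen on this 2-CNF theory with every answer equal to "yes". Explicitly, *random-order pruning* scans $S$ in a uniformly random order and accepts an arc unless it conflicts with one accepted earlier. The accepted set is conflict-free. We say that $e$ *prunes* $f$ if $e$ is the first accepted arc that conflicts with $f$, and we write $\pi(e,f)$ for the probability of this event.

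**Lemma 2 (Conservation).** *For conflicting arcs, $\pi(e,f)=\pi(f,e)$. Hence, for every $e\in S$,*
$$
\sum_f\pi(e,f)=\mathbb P(e\text{ is pruned})\le1 .
$$

The next lemma concerns Shannon entropy $H$. Juxtaposed variables denote a tuple.

**Lemma 3 (Four-cycle inequality).** *Given any probability law on $V^4$, there is a random quadruple $(A,B,C,D)$ with the same marginals on the four coordinate pairs $AB$, $BC$, $CD$ and $AD$, such that*
$$
H(AC)+H(BD)\ \ge\ H(AB)+H(CD).
$$

Each condition in (1) involves only one of these four coordinate pairs. So if the original law is supported on frames, the new law is too. Its pairs $AC$ and $BD$ are then chords.

**Theorem 4 (Chord law).** *Let $(S,I,O)$ be a conflict system with chord set $W$.*

*(i) Random-order pruning discards a set $X\subseteq S$ with $\mathbb E|X|\le2|W|$. It runs in time $O(n(n+|S|))$.*

*(ii) A set $X\subseteq S$ with $|X|\le|W|$ and $S\setminus X$ conflict-free can be found in deterministic polynomial time.*

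Part (i) applies Lemma 3 to the weights $\pi$. Part (ii) applies it to a maximum matching. We use $\lambda$ for the constant in the theorem, so that $\lambda=2$ in (i) and $\lambda=1$ in (ii).

**Remark 5 (A fixed order can fail).** Let $P$, $Q$ and $\{a,b\}$ be disjoint, with $|P|=|Q|=k$. Take $S=\{(a,b)\}\cup(P\times Q)$, $I=\{b\}\times P$ and $O=\{a\}\times Q$. There are only $2k$ chords, but scanning $(a,b)$ first prunes $k^2$ arcs. In a random order this happens with probability $1/(k^2+1)$.

## 5 TRANSITIVITY EDITING

To apply the chord law, we need a conflict system with $O(\mathrm{OPT})$ chords. We obtain one first from a linear program and then directly from the violated triples.

### 5.1 Rounding the Linear Program

Let $x_p$ represent the absence of $p$ from the output. The relaxation minimizes
$$
\sum_p\ell_p,\qquad \ell_p=w_px_p+(1-w_p)(1-x_p),
$$
over $x\in[0,1]^{V^2}$, subject to
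$$
x_{vv}=0,\qquad x_{ac}\le x_{ab}+x_{bc},\qquad x_p=1\ \text{ for }p\in F.
$$
For partial orders, add $x_{ab}+x_{ba}\ge1$ for $a\ne b$. Every feasible $R$ gives a feasible vector $x=1-\mathbf 1_R$ of the same cost. So the optimal value $\mathrm{LP}$ is at most $\mathrm{OPT}$.

Fix an optimal $x$ and thresholds $0<\tau\le\alpha$ with $\tau+\alpha\le1$. Put
$$
S=\{p\notin\Delta:x_p<\tau\},\qquad I=\{p:x_p\le\alpha\},\qquad O=V^2\setminus I. \tag{2}
$$
The algorithm finds $X$ by Theorem 4 and returns $R=\operatorname{cl}(S\setminus X)$.

**Proposition 6 (Chords are fractional).** *The output is feasible and satisfies $S\setminus X\subseteq R\subseteq I$. Every chord $p$ of (2) is an arc with $\alpha-\tau<x_p<\alpha+\tau$.*

For example, take $\tau=1/4$ and $\alpha=1/2$. Every chord then contributes more than $1/4$ to the linear program, whatever its support. Thus $|W|\le4\,\mathrm{LP}$, which already gives a constant ratio. Random thresholds improve the constant.

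**Theorem 7 (Constant-factor approximation).** *Consider any instance, in either the preorder or the partial-order version.*

*(i) Rounding by random-order pruning gives a feasible solution of expected cost at most $(2+\sqrt5)\,\mathrm{LP}$ in polynomial time.*

*(ii) A deterministic polynomial-time algorithm gives cost at most $(2+\sqrt3)\,\mathrm{LP}$.*

*(iii) For Transitivity Deletion, both bounds improve to $3\,\mathrm{LP}$.*

In particular, the relaxation has a constant integrality gap. The theorem also bounds error amplification at every noise level, for a decoder that reads all the answers.

**Corollary 8 (Bounded amplification).** *Suppose that a digraph differs from an unknown preorder $R^\star$ on $t$ arcs, placed arbitrarily. The deterministic editing algorithm returns a preorder that differs from $R^\star$ on at most $(3+\sqrt3)\,t$ arcs.*

Some answers may be more reliable than others. The method tolerates a bounded range of weights.

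**Proposition 9 (Unequal weights).** *Suppose that the cost of each arc $p$ is multiplied by a weight $c_p\in[1,\kappa]$. There is a deterministic polynomial-time $12\sqrt\kappa$-approximation.*

Some restriction on the weights is needed. If zero weights are allowed, the problem contains directed multicut: forbid the terminal pairs and give all other non-edges weight zero. Directed multicut has no constant-factor approximation unless $\mathrm{NP}\subseteq\mathrm{ZPP}$ (Chuzhoy and Khanna, 2009).

### 5.2 Repair from Violated Triples

A *violated triple* of a digraph $(V,E)$ consists of distinct $a,b,c$ with $(a,b),(b,c)\in E$ and $(a,c)\notin E$. A *triple cover* is a set of arcs, inside or outside $E$, containing at least one of these three pairs for each violated triple. The changes made by any valid repair form a triple cover. Changing the pairs of a triple cover need not give a valid repair, because it can create new violations. The next theorem bounds the cost of that cascade.

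**Theorem 10 (Local violations suffice).** *Let $T$ be a triple cover of a digraph with $m$ arcs. There is a preorder $R\subseteq E\cup T\cup\Delta$ that differs from $E$ on at most $4|T|$ arcs, and it can be found in deterministic polynomial time. Two passes of random-order pruning find a preorder inside $E\cup T\cup\Delta$ with at most $9|T|$ expected changes, in time $O(n(n+m))$.*

The first pass controls walks of three arcs. This makes the chord set of the second pass small, and the second pass controls all walks. As a special case, a digraph with $k$ ordered pairs at distance exactly two can be made transitive with at most $4k$ edits.

**Corollary 11 (Combinatorial algorithms).** *In time $O(n(n+m))$, one can achieve expected ratio $27$ for Transitivity Editing and $18$ for Transitivity Deletion.*

### 5.3 Hardness

**Proposition 12.** *Transitivity Editing and Transitivity Deletion are NP-hard to approximate within any factor below $120/119$. The same holds for their partial-order versions.*

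The proof subdivides a Max-Cut instance, in the spirit of the reduction for undirected comparability editing by Natanzon et al. (2001). Together with Theorem 7, it shows that all four problems are APX-complete.

## 6 DISCUSSION

Directed transitivity can be restored at a constant multiple of the minimum cost, although its rules have shared premises. Treating both ends of a walk together turns the rules into pairwise conflicts. Random-order pruning spreads the resulting damage, and the four-cycle inequality charges it to chords that the relaxation has already paid for. The best ratios remain undetermined. They lie between $120/119$ and $2+\sqrt3$ for editing, and between $120/119$ and $3$ for deletion. We also do not know whether the growth $\sqrt\kappa$ in Proposition 9 is necessary.

### AI Use Statement

This paper was written by an AI system. Apart from Gui and Shen (2026), the literature is cited from memory, and statements of novelty are made to the best of that knowledge. The proofs use only basic properties of entropy, König's theorem, polynomial-time linear programming and, for Proposition 12, Håstad's theorem.

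# Supplementary Materials

## A Proofs

### A.1 Setting and closure

**Proof of Lemma 1.** We show by induction on $j$ that every walk $v_0,\dots,v_j$ in $K$ has $(v_0,v_j)\in I$. For $j\le1$ this follows from $S\cup\Delta\subseteq I$. For $j\ge2$, induction gives $(v_1,v_{j-1})\in I$. If $(v_0,v_j)\in O$, then $(v_0,v_1,v_{j-1},v_j)$ is a frame whose first and last arcs lie in $K$. This is impossible, since $K$ is conflict-free. ∎

### A.2 Pairwise conflicts

**Proof of Lemma 2.** Let $L_j$ be the set of arcs that, after $j$ acceptances, are neither accepted nor in conflict with an accepted arc. Put $L_j=\emptyset$ if there are fewer than $j$ acceptances.

No arc of $L_j$ has been scanned by the time of the $j$-th acceptance. The next accepted arc is the earliest member of $L_j$. Conditional on the scanned prefix, it is therefore uniform on $L_j$.

For conflicting $e$ and $f$, the arc $e$ prunes $f$ exactly when, for some $j$, both lie in $L_j$ and $e$ is accepted next. These events are disjoint for different $j$. Hence
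$$
\pi(e,f)=\sum_{j\ge0}\mathbb E\left[\frac{\mathbf 1\{e,f\in L_j\}}{|L_j|}\right],
$$
with the fraction read as zero when $L_j$ is empty. This expression is symmetric in $e$ and $f$. Each discarded arc is pruned by exactly one arc, so $\sum_f\pi(f,e)=\mathbb P(e\text{ is pruned})$. ∎

**Proof of Lemma 3.** The laws on $V^4$ with the four prescribed marginals form a nonempty compact set. Let $(A,B,C,D)$ have a law $P$ of maximum entropy in this set.

Consider
$$
P'(a,b,c,d)=\frac{P_{ABC}(a,b,c)\,P_{ACD}(a,c,d)}{P_{AC}(a,c)},
$$
with $P'=0$ where the denominator vanishes. This law has the same $ABC$ and $ACD$ marginals as $P$, so it has all four prescribed marginals. Its entropy is $H(ABC)+H(ACD)-H(AC)$. By maximality of $P$,
$$
H(AC)\ge H(ABC)+H(ACD)-H(ABCD).
$$
The triples $ABD$ and $BCD$ also contain all four prescribed pairs. The same argument, conditioning on $BD$, gives
$$
H(BD)\ge H(ABD)+H(BCD)-H(ABCD).
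$$
Adding and regrouping,
$$
\begin{aligned}
H(AC)+H(BD)\ \ge\ &\big[H(ABC)+H(ABD)-H(ABCD)\big]\\
&+\big[H(ACD)+H(BCD)-H(ABCD)\big].
\end{aligned}
$$
By submodularity of entropy, the first bracket is at least $H(AB)$ and the second is at least $H(CD)$. ∎

**Proof of Theorem 4.**

*Step 1 (packings of frames).* A *packing* assigns nonnegative weights to frames so that each arc carries total weight at most 1 as a first arc and at most 1 as a last arc. We show that the total weight $\mu$ of a packing satisfies
$$
\mu\le|W|. \tag{3}
$$

Assume $\mu>0$, and normalize the weights to a probability law on frames. Every value of the first arc has probability at most $1/\mu$, so the first arc has entropy at least $\log\mu$. The same holds for the last arc.

Apply Lemma 3. The resulting quadruple satisfies each condition of (1) with probability one, because the corresponding marginal is unchanged. It is therefore a frame, and both $AC$ and $BD$ take values in $W$. Thus
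$$
2\log|W|\ge H(AC)+H(BD)\ge H(AB)+H(CD)\ge2\log\mu,
$$
which proves (3).

*Step 2 (random order).* For each unordered conflicting pair $\{e,f\}$, choose one frame that witnesses the conflict, and give it weight $\pi(e,f)=\pi(f,e)$. By Lemma 2, these weights form a packing. If $\mu$ is its total weight, then
$$
\mathbb E|X|=\sum_{e}\sum_{f}\pi(e,f)=2\mu\le2|W|.
$$

*Step 3 (running time).* Store $I$ and $O$ as $n\times n$ tables. For the current accepted set $K$, also maintain tables for
$$
\begin{aligned}
J_1&=\{(a,c):(a,b)\in K\text{ and }(b,c)\in I\text{ for some }b\},\\
J_2&=\{(b,d):(b,c)\in I\text{ and }(c,d)\in K\text{ for some }c\}.
\end{aligned}
$$
A new arc $(u,v)$ conflicts with an arc of $K$ exactly when one of the following holds:

- some $a$ has $(a,u)\in J_1$ and $(a,v)\in O$;
- some $d$ has $(v,d)\in J_2$ and $(u,d)\in O$.

This test takes time $O(n)$. Accepting $(u,v)$ changes only row $u$ of $J_1$ and column $v$ of $J_2$, which also takes time $O(n)$. This completes (i).

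*Step 4 (deterministic version).* Form a bipartite graph on two copies of $S$. For each frame, join its first arc on the left to its last arc on the right. Every matching is a packing, so it has at most $|W|$ edges by (3).

By König's theorem, a bipartite graph has a vertex cover of the same size as a maximum matching, and such a cover can be found in polynomial time. Let $X$ consist of the arcs with at least one copy in the cover. Then $|X|\le|W|$, and $X$ contains an end arc of every frame. This proves (ii). ∎

### A.3 Rounding

**Proof of Proposition 6.** Since $0<\tau\le\alpha$, we have $S\cup\Delta\subseteq I$. Lemma 1 gives $R\subseteq I$. Since $\alpha<1$, no forbidden arc lies in $R$.

In the partial-order version, suppose that $R$ is not antisymmetric. Then $S\setminus X$ contains a directed cycle. Any arc $(a,b)$ on it has $(b,a)\in R$. Hence $x_{ab}+x_{ba}<\tau+\alpha\le1$, contradicting the relaxation.

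For a frame $(a,b,c,d)$, the triangle inequalities give
$$
\alpha-\tau<x_{ad}-x_{cd}\le x_{ac}\le x_{ab}+x_{bc}<\alpha+\tau
$$
and
$$
\alpha-\tau<x_{ad}-x_{ab}\le x_{bd}\le x_{bc}+x_{cd}<\alpha+\tau.
$$
Both chords have positive $x$-value, so neither is a loop. ∎

**Proof of Theorem 7.** We choose $(\tau,\alpha)$ at random, independently of the pruning order. For $t\in[0,1]$, put
$$
q(t)=\mathbb P(\alpha-\tau<t<\alpha+\tau).
$$
By Proposition 6, an arc outside $R$ has $x_p\ge\tau$ or belongs to $X$, and an arc in $R$ has $x_p\le\alpha$. Therefore
$$
\operatorname{cost}(R)\le\sum_p\Big[w_p\mathbf 1\{\tau\le x_p\}+(1-w_p)\mathbf 1\{x_p\le\alpha\}\Big]+|X|. \tag{4}
$$
Theorem 4 and Proposition 6 give $\mathbb E|X|\le\lambda\sum_pq(x_p)$. Split each term $\lambda q(x_p)$ in the proportions $w_p$ and $1-w_p$. Then $\mathbb E\operatorname{cost}(R)\le\rho\,\mathrm{LP}$ follows if, for all $t\in[0,1]$,
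$$
\mathbb P(\tau\le t)+\lambda q(t)\le\rho t \tag{5}
$$
and
$$
\mathbb P(t\le\alpha)+\lambda q(t)\le\rho(1-t). \tag{6}
$$

*General instances.* Let $s=\sqrt{1+2\lambda}$ and $\rho=2+s$. Thus $\rho=2+\sqrt5$ for $\lambda=2$, and $\rho=2+\sqrt3$ for $\lambda=1$. In both cases $\lambda\le s$. Draw $U$ uniformly from $(0,1)$ and set
$$
\tau=\frac U\rho,\qquad\alpha=\frac{1+sU}\rho .
$$
These satisfy $0<\tau\le\alpha$ and $\tau+\alpha<1$. Write $z=\rho t-1$, so that $\rho t=1+z$ and $\rho(1-t)=s+1-z$.

Suppose that $z\le0$. Then $q(t)=0$ and $\mathbb P(\tau\le t)=\rho t$, which gives (5). The left side of (6) is at most $1\le s+1-z$.

Suppose that $z>0$. The event defining $q(t)$ is
$$
\frac z{s+1}<U<\frac z{s-1}.
$$
Hence $q(t)\le2z/(s^2-1)=z/\lambda$, and the left side of (5) is at most $1+z$.

This event and the event $t\le\alpha$, which is $U\ge z/s$, both imply $U>z/(s+1)$. The left side of (6) is therefore at most
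$$
(1+\lambda)\Big(1-\frac z{s+1}\Big)=\frac{1+\lambda}{1+s}\,(s+1-z)\le s+1-z.
$$

*Deletion.* Take $\rho=3$, $\tau=U/3$ and $\alpha=1-\tau$. An arc outside $E$ has $w_p=0$ and $x_p=1$. It contributes nothing, because $\alpha<1$ and $q(1)=0$. An arc of $E$ has $w_p=1$, so only (5) is needed. We have
$$
\mathbb P(\tau\le t)=\min\{1,3t\},\qquad
q(t)\le\mathbb P\Big(U>\tfrac32(1-t)\Big)=\max\Big\{0,\frac{3t-1}2\Big\}.
$$
Since $\lambda\le2$, the left side of (5) is at most $3t$.

*Removing the randomness.* With Theorem 4(ii), the output is determined by $S$ and $I$. For either choice of thresholds, these sets change at only $O(n^2)$ values of $U$. Those values lie in $\mathbb Q(\sqrt3)$ and can be sorted exactly in polynomial time. Run the algorithm once for each interval between consecutive values and keep the cheapest output. Its cost is at most the expectation over $U$. ∎

**Proof of Corollary 8.** The preorder $R^\star$ is feasible, so $\mathrm{OPT}\le t$. The output differs from the input on at most $(2+\sqrt3)t$ arcs. The claim follows from the triangle inequality for Hamming distance. ∎

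**Proof of Proposition 9.** Minimize $\mathrm{LP}_c=\sum_pc_p\ell_p$ under the same constraints. Take $\tau=1/(6\sqrt\kappa)$, draw $\alpha$ uniformly from $(1/3,2/3)$, and use Theorem 4(ii).

Each bracket in (4) is at most
$$
w_px_p/\tau+3(1-w_p)(1-x_p)\le6\sqrt\kappa\,\ell_p.
$$
With weights, these brackets sum to at most $6\sqrt\kappa\,\mathrm{LP}_c$.

An arc can be a chord only if $1/6<x_p<5/6$, and in that case $\ell_p>1/6$. It is a chord with probability at most $6\tau$. The expected weight of $X$ is thus at most
$$
\kappa\,\mathbb E|W|\le\kappa\cdot6\tau\cdot6\sum_p\ell_p\le6\sqrt\kappa\,\mathrm{LP}_c .
$$
Add the two bounds. Trying each of the $O(n^2)$ possible sets $I$ makes the algorithm deterministic. ∎

### A.4 Violated triples

**Proof of Theorem 10.** Put $S_0=E\setminus T$ and $N=E\cup T\cup\Delta$. Because $T$ is a triple cover, $S_0^{[2]}\subseteq N$. Also, $N\setminus S_0^{[1]}=T$.

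*First pass.* Use the conflict system $(S_0,\,S_0,\,V^2\setminus N)$. Its frames are the three-arc walks $a,b,c,d$ in $S_0$ with $(a,d)\notin N$.

Both chords of such a frame lie in $S_0^{[2]}\subseteq N$. Neither lies in $S_0^{[1]}$, since that would put $(a,d)$ in $S_0^{[2]}$. All chords therefore belong to $T$.

Theorem 4 gives a set $X_1$ with $\mathbb E|X_1|\le\lambda|T|$ such that $S_1=S_0\setminus X_1$ is conflict-free. No three-arc walk in $S_1$ is a frame, so $S_1^{[3]}\subseteq N$.

*Second pass.* Use the conflict system $(S_1,\,S_1^{[2]},\,V^2\setminus S_1^{[2]})$, with fresh randomness.

Both chords of a frame $(a,b,c,d)$ lie in $S_1^{[3]}\subseteq N$. Neither lies in $S_1^{[1]}$, since $(a,d)\notin S_1^{[2]}$. All chords therefore belong to $N\setminus S_1^{[1]}=T\cup X_1$.

Conditional on the first pass, Theorem 4 gives a set $X_2$ of expected size at most $\lambda(|T|+|X_1|)$ such that $S_2=S_1\setminus X_2$ is conflict-free.

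*The output.* Let $R=\operatorname{cl}(S_2)$. By Lemma 1, $R\subseteq S_1^{[2]}\subseteq N$. Both $R$ and $E\cup\Delta$ contain $S_2^{[1]}$ and are contained in $N$. They can thus differ only on $T\cup X_1\cup X_2$. This set has expected size at most $(1+\lambda)^2|T|$, which is $4|T|$ for $\lambda=1$ and $9|T|$ for $\lambda=2$.

Computing $S_1^{[2]}$, running each random-order pass, and computing the closure by a search from every vertex all take time $O(n(n+m))$. ∎

**Proof of Corollary 11.** All violated triples can be listed in time $O(n(n+m))$.

For editing, greedily choose a maximal family of violated triples that share no ordered pair. Let $T$ contain all three pairs of each chosen triple. By maximality, $T$ is a triple cover. Every repair changes a pair of each chosen triple, so $|T|\le3\,\mathrm{OPT}$.

For deletion, choose a maximal family of violated triples that share no arc of $E$. Let $T$ contain the two arcs of $E$ in each. Then $T\subseteq E$ is a triple cover and $|T|\le2\,\mathrm{OPT}$. The output of Theorem 10 lies in $E\cup\Delta$, so it is feasible.

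In both cases the expected cost is at most $9|T|$. ∎

### A.5 Hardness

**Proof of Proposition 12.** Håstad (2001) proves that, for every fixed $\gamma>16/17$, it is NP-hard to find a cut of at least $\gamma$ times the maximum size.

Let $G$ have $g$ edges and maximum cut size $M\ge g/2$. Replace each edge $uv$ by two directed paths of three arcs, one from $u$ to $v$ and one from $v$ to $u$, with new inner vertices. The resulting digraph $(V,E)$ has $6g$ arcs, and its underlying graph has no cycle shorter than six. Every directed two-arc path is therefore a violated triple, and it is determined by its endpoints.

*From a cut to a repair.* Let $Y$ be one side of a maximum cut. On each replacement path from $Y$ to its complement, keep the first and last arcs. On every other replacement path, keep only the middle arc. The $2g+M$ kept arcs contain no two-arc walk, so with loops they form a partial order. This uses $4g-M$ deletions and is feasible for all four problems.

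*From a repair to a cut.* Let $R$ be a preorder that differs from $E$ on $t$ arcs. Start with $E\cap R$. Each two-arc path in this set has its own shortcut in $R\setminus E$. Delete one arc from each such path. This leaves at least $6g-t$ arcs and no two-arc path.

Let $Y$ be the set of vertices of $G$ with a remaining outgoing arc. A replacement path retains at most two arcs. If it retains two, they are its first and last, so it starts in $Y$ and ends outside $Y$. Hence $6g-t\le2g+\operatorname{cut}(Y)$, that is,
$$
\operatorname{cut}(Y)\ge4g-t.
$$

*The ratio.* The two directions show that $\mathrm{OPT}=4g-M\le7M$ for all four problems. A solution of cost at most $(1+\eta)\,\mathrm{OPT}$ yields, in polynomial time, a cut of size at least
$$
M-\eta\,\mathrm{OPT}\ge(1-7\eta)M.
$$
For $\eta<1/119$, we have $1-7\eta>16/17$. ∎
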